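# The optimal number of α-cuts for smooth strongly convex fuzzy multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy multiobjective problems are commonly solved one α-cut at a time, and the level α is offered as a means of exploring trade-offs. We determine how many cuts are needed and how far α can move a solution. We consider $n$ objectives on $\mathbb R^m$ whose endpoint functions are uniformly strongly convex and uniformly smooth of order $k>2$ in the decision variable. With no regularity assumed in α, the solution for fixed weights traces a set of Hausdorff dimension at most $k/(k-1)$, and $O(\varepsilon^{-(k+2n-1)/(k-1)})$ levels represent the Pareto sets of all levels within $\varepsilon$. Both exponents are sharp when $m\ge 2n$. If $m\ge2n$ and the cuts are also θ-Hölder in α, we find the exact order of the number of cuts that a deterministic method must read in the worst case. A uniform grid is optimal precisely when $\theta\ge k/(k+2n-1)$. Below this threshold, a bisection method based on gradient descent is optimal. For $k=2$, the dimension of the solution path can be arbitrarily large as $m$ grows.

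**2020 AMS Classification:** 90C70, 90C29, 90C31, 90C60, 28A78

**Keywords:** Fuzzy multiobjective optimization, α-cut, Pareto set, Solution path, Optimal complexity, Hausdorff dimension.

## 1. Introduction

A fuzzy objective assigns to each decision a nested family of intervals, indexed by a level $\alpha\in[0,1]$. A fuzzy multiobjective problem therefore contains a continuum of interval problems, each with its own Pareto set. A computation can examine only finitely many of them.

Several methods are available. Wu [16] studied scalarization, and Mondal and Ghosh [11] treated interval objectives by steepest descent. Nagalo, Compaore and Dalie [13] apply steepest descent to each α-cut. They run their algorithm at eleven levels, observe that the solution moves, and recommend varying α to explore the Pareto front. Their recommendation raises two questions. How large a set of solutions can α generate? And how many levels must be examined to be sure that nothing has been missed?

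The use of α as a decision parameter goes back at least to Sakawa and Yano [14]. Kassem [9] studied stability sets for their notion of α-Pareto optimality. Scheerlinck, Vernieuwe and De Baets [15] add levels adaptively when evaluating fuzzy functions. Perturbation theory [3] and the approximation of solution paths [6] give quantitative bounds, but they start from quantitative information about the dependence on the parameter. Fuzzy numbers guarantee only that their cuts are nested. To our knowledge, no sharp answer to either question was known.

We show that nestedness suffices. For strongly convex endpoints with smoothness of order $k>2$, our contributions are the following.

1. For fixed weights, α generates a set of dimension at most $k/(k-1)$. The union of the Pareto sets of all levels has dimension at most $2n-1+k/(k-1)$. These bounds are attained for $m\ge2$ and $m\ge2n+1$, respectively (Theorem 5.1 and Corollary 6.2).
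2. For $m\ge2n$ and each Hölder exponent in α, we determine up to constant factors the deterministic worst-case number of cuts needed to approximate all the Pareto sets (Theorem 5.3).
3. The condition $k>2$ is essential. Although $k/(k-1)\to2$ as $k\downarrow2$, no bound independent of $m$ holds at $k=2$ (Theorem 6.3).

Section 2 collects the tools, and Section 3 states the problem. Section 4 constructs the method, which is analyzed in Section 5. Section 6 gives the extremal examples. Sections 7 and 8 contain the discussion and the conclusion.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,\rho)$ for a closed ball, $d_H$ for the Hausdorff distance and $\mathcal H^s$ for the $s$-dimensional Hausdorff measure. Intervals of levels may be open, closed, half-open or single points.

**Definition 2.1** ([8]). A fuzzy number is described by its cuts $[L^\alpha,R^\alpha]$, $\alpha\in[0,1]$. Here $L^\alpha$ is nondecreasing, $R^\alpha$ is nonincreasing and $L^1\le R^1$. Both functions are left-continuous on $(0,1]$ and right-continuous at $0$. We write $[a,b]\preceq[a',b']$ when $a\le a'$ and $b\le b'$.

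**Definition 2.2.** Write $k\ge2$ as $k=r+\sigma$, with $r$ an integer and $0<\sigma\le1$. For $g\in C^r(\mathbb R^m)$, set
$$[g]_k=\sup_{x\ne y}\frac{\|D^rg(x)-D^rg(y)\|}{\|x-y\|^\sigma}.$$
Thus $[g]_2$ and $[g]_3$ are the Lipschitz constants of the gradient and the Hessian.

Fix the finite set $Z=\{z/r: z\in\mathbb N_0^m,\ z_1+\dots+z_m\le r\}\subset\mathbb B(0,1)$. No nonzero polynomial of degree at most $r$ vanishes on $Z$. The following estimate is standard.

**Lemma 2.3.** *For all $x$ and $\rho>0$,*
$$\sup_{\mathbb B(x,3\rho)}\big(|g|+\rho\|\nabla g\|\big)\le C(m,k)\Big(\sum_{z\in Z}|g(x+\rho z)|+[g]_k\,\rho^k\Big).$$

*Proof.* Let $T$ be the Taylor polynomial of $g$ of degree $r$ at $x$. On the ball, $|g-T|+\rho\|\nabla(g-T)\|\le C[g]_k\rho^k$. Apply the equivalence of norms on polynomials of degree at most $r$ to $z\mapsto T(x+\rho z)$. □

We also use three published facts.

**Lemma 2.4.**

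(a) ([2]) *For $1/2<h<1$, there is a curve $\gamma:[0,1]\to\mathbb R^2$ with $\|\gamma(s)-\gamma(t)\|\asymp|s-t|^h$.*

(b) ([4]) *A nonempty compact set that is the disjoint union of $N$ similar copies of itself, each of ratio $\kappa<1$, has Hausdorff dimension $\log N/\log(1/\kappa)$.*

(c) ([12]) *For a finite convex function $G$ and $\mu>0$, the envelope $\overline G(x)=\min_y\{G(y)+\|x-y\|^2/(2\mu)\}$ is convex and satisfies $[\overline G]_2\le1/\mu$. If $v\in\partial G(y)$, then $\nabla\overline G(y+\mu v)=v$.*

## 3. The fuzzy multiobjective problem and its α-paths

Consider
$$\min_{x\in\mathbb R^m}\big(\tilde H_1(x),\dots,\tilde H_n(x)\big),\qquad \tilde H_i^\alpha(x)=[L_i^\alpha(x),R_i^\alpha(x)].\tag{3.1}$$
Denote the $2n$ endpoint functions at level α by $f_1^\alpha,\dots,f_{2n}^\alpha$.

**Definition 3.1** ([13]). A point $x$ is Pareto optimal at level α if no $y\ne x$ satisfies $\tilde H_i^\alpha(y)\preceq\tilde H_i^\alpha(x)$ for all $i$. The set of these points is $P_\alpha$.

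**Definition 3.2.** For $B\ge1$, the class $\mathcal C_k(B)$ consists of the problems in which every endpoint $f$, at every level, is $(1/B)$-strongly convex and satisfies
$$\max\{[f]_2,\ [f]_k,\ |f(0)|,\ \|\nabla f(0)\|\}\le B.\tag{3.2}$$

The cuts may jump as α varies. Example 3.5 of [13] belongs to $\mathcal C_k(B)$ for every $k$ and a suitable $B$.

Unless stated otherwise, the problem belongs to $\mathcal C_k(B)$, and constants $C$ depend only on the parameters of the class. Throughout,
$$p=\frac{k}{k-1},\qquad d=2n-1.$$
Let $\Delta\subset\mathbb R^{2n}$ be the simplex of weights, which has dimension $d$. For $\lambda\in\Delta$, let $x_\lambda(\alpha)$ minimize $f_\lambda^\alpha=\sum_j\lambda_jf_j^\alpha$. We call $x_\lambda$ an *α-path*.

**Proposition 3.3.** *We have $P_\alpha=\{x_\lambda(\alpha):\lambda\in\Delta\}\subset\mathbb B(0,B^2)$, and*
$$\|x-x_\lambda(\alpha)\|\le B\|\nabla f^\alpha_\lambda(x)\|,\qquad \|x_\lambda(\alpha)-x_\nu(\alpha)\|\le2B^4\|\lambda-\nu\|_1.\tag{3.3}$$

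*Proof.* The unique minimizer of a weighted sum is Pareto optimal. Conversely, if $0$ is not in the convex hull of the gradients $\nabla f_j^\alpha(x)$, separation gives a direction that decreases every endpoint. Hence a Pareto optimal point satisfies $\nabla f_\lambda^\alpha(x)=0$ for some λ.

The first inequality follows from strong convexity, and at $x=0$ it gives $\|x_\lambda(\alpha)\|\le B^2$. On this ball, all endpoint gradients have norm at most $2B^3$. Taking $x=x_\nu(\alpha)$ gives the second inequality. □

**Remark 3.4.** If λ charges only lower endpoints, then $f_\lambda^\alpha$ increases with α. A classical use of strong convexity gives
$$\|x_\lambda(t)-x_\lambda(s)\|^2\le2B\,(\min f_\lambda^t-\min f_\lambda^s)\qquad(s\le t),$$
so the path has dimension at most $2$. This argument makes no use of smoothness. It also fails when both kinds of endpoint have positive weight, as they do for the midpoint of a cut.

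## 4. Adaptive α-cut method for fuzzy multiobjective optimization

We first give a test that certifies a whole interval of levels. We then count the intervals needed and state the algorithm.

### 4.1. Acceptance test

The total width $W^\alpha=\sum_i(R_i^\alpha-L_i^\alpha)$ is nonincreasing in α. For an interval $I$ of levels, put
$$W_I(x)=\sup_{s,t\in I}\big(W^s(x)-W^t(x)\big),\qquad E_\rho(x,I)=\sum_{z\in Z}W_I(x+\rho z).$$
The function $W_I$ is a pointwise limit of locally uniformly bounded differences $W^s-W^t$. By the Arzelà–Ascoli theorem, $[W_I]_k\le4nB$. Nestedness gives
$$\sum_j|f_j^t-f_j^s|=|W^s-W^t|\le W_I\qquad(s,t\in I).\tag{4.1}$$

We call $I$ *$(x,\rho)$-narrow* if $E_\rho(x,I)\le\rho^k$. The quantity $E_\rho(x,I)$ is the oscillation on $I$ of the monotone function $\alpha\mapsto\sum_zW^\alpha(x+\rho z)$. This has two consequences.

- **(E1)** For disjoint subintervals $J$ of $I$, we have $\sum_JE_\rho(x,J)\le E_\rho(x,I)$.
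- **(E2)** The interval $I$ splits into at most $1+\rho^{-k}E_\rho(x,I)$ intervals that are $(x,\rho)$-narrow. To see this, take preimages of consecutive half-open intervals of length $\rho^k$.

**Lemma 4.1.** *There is a constant $C_0$ such that, for $g=W_I$ and for $g=f_\lambda^t-f_\lambda^s$ with $s,t\in I$,*
$$|g|+\rho\|\nabla g\|\le C_0\big(E_\rho(x,I)+\rho^k\big)\quad\text{on }\mathbb B(x,3\rho).\tag{4.2}$$
*If $x_\lambda(I)$ meets $\mathbb B(x,3\rho)$, then*
$$\operatorname{diam}x_\lambda(I)\le2BC_0\big(E_\rho(x,I)+\rho^k\big)/\rho.\tag{4.3}$$

*Proof.* Lemma 2.3 and (4.1) give (4.2). Choose $s\in I$ with $x_\lambda(s)\in\mathbb B(x,3\rho)$. By (3.3), every $t\in I$ satisfies
$$\|x_\lambda(s)-x_\lambda(t)\|\le B\|\nabla(f_\lambda^t-f_\lambda^s)(x_\lambda(s))\|.$$
Now apply (4.2). □

### 4.2. Number of intervals

At a fixed point, the total loss of width is bounded, so (E2) yields $O(\rho^{-k})$ narrow intervals. A moving solution, however, could keep visiting points whose width has not yet been lost. The next result rules this out. Its proof compares sums over successive refinements, as in Young's construction of the Stieltjes integral [18].

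**Proposition 4.2.** *Let $y:[0,1]\to\mathbb B(0,B^2)$, $A>0$, $b>1$ and $0<\bar\rho\le1$. Suppose that, for all $c\in\mathbb R^m$ and $\rho\le\bar\rho$,*
$$I\text{ is }(c,\rho)\text{-narrow and }y(I)\cap\mathbb B(c,\rho)\neq\emptyset\ \Longrightarrow\ \operatorname{diam}y(I)\le A\rho^b.\tag{4.4}$$
*Then there are $\rho_0\in(0,\bar\rho]$ and $C$, depending only on the class and on $A,b,\bar\rho$, with the following property. For each $\rho=2^{-l}\rho_0$, $l\ge1$, there is a partition of $[0,1]$ into at most $C\rho^{-k}$ intervals $J$, with centers $c_J$, such that $J$ is $(c_J,\rho)$-narrow and $y(J)\subset\mathbb B(c_J,\rho)$.*

*Proof.* Fix $\rho_0\le\bar\rho$ with $A\rho_0^{b-1}\le1/2$, and put $\rho_l=2^{-l}\rho_0$. Then $A\rho_{l-1}^b\le\rho_l$. We construct successively finer partitions $\mathcal P_l$ with
$$\operatorname{diam}y(I)\le A\rho_l^b\qquad(I\in\mathcal P_l),\tag{4.5}$$
and we mark a point $y_I\in y(I)$ for each member of each partition.

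For each point $c$ of a fixed finite $\rho_0$-net of $\mathbb B(0,B^2)$, split $[0,1]$ into $(c,\rho_0)$-narrow intervals by (E2). Let $\mathcal P_0$ be the common refinement. Since $W_I\le W^0\le C$ on $\mathbb B(0,B^2+1)$, it has at most $C$ members. It satisfies (4.5) by (4.4).

Given $I\in\mathcal P_{l-1}$, use (E2) to split it into $(y_I,\rho_l)$-narrow intervals $J$, and set $c_J=y_I$. Then $y(J)\subset\mathbb B(y_I,A\rho_{l-1}^b)\subset\mathbb B(c_J,\rho_l)$. So (4.4) gives (4.5) for the new partition $\mathcal P_l$.

It remains to bound $a_l=\rho_l^k\,\#\mathcal P_l$. Define
$$e_j(\rho)=\sum_{I\in\mathcal P_j}E_\rho(y_I,I).$$
The construction gives
$$a_l\le2^{-k}a_{l-1}+e_{l-1}(\rho_l).\tag{4.6}$$

Let $j\ge1$ and $\rho\le\rho_j$, and let $J\in\mathcal P_j$ have parent $I$. The points $y_I+\rho z$ and $y_J+\rho z$ lie in $\mathbb B(y_I,2\rho_j)$. On that ball, $\|\nabla W_J\|\le2C_0\rho_j^{k-1}$ by (4.2). Since $\|y_J-y_I\|\le A\rho_{j-1}^b$, we obtain
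$$E_\rho(y_J,J)\le E_\rho(y_I,J)+C\rho_j^{k+b-1}.$$
Summing over $J$ and using (E1) gives
$$e_j(\rho)\le e_{j-1}(\rho)+C\rho_j^{b-1}a_j.$$

Iterate this inequality with $\rho=\rho_l$ held fixed. As $e_0(\rho_l)\le C$, inequality (4.6) becomes
$$a_l\le\tfrac14a_{l-1}+S_l,\qquad S_l=C'\Big(1+\sum_{j<l}\rho_j^{b-1}a_j\Big),$$
where we take $C'\ge a_0$. The sequence $S_l$ increases, so $a_l\le2S_l$ by induction. Hence $S_{l+1}\le(1+2C'\rho_l^{b-1})S_l$. Because $b>1$, the product of these factors converges, and $a_l$ is bounded. □

By (4.3), every α-path satisfies (4.4) with $A=4BC_0$, $b=k-1$ and $\bar\rho=1$. The requirement $b>1$ is exactly $k>2$. With the corresponding $\rho_0$ and with $K=2C_0\,\#Z$, the method is as follows.

**Algorithm 1. Adaptive choice of the α-cuts**

1. Given $\varepsilon\in(0,1]$, take the largest $\rho=2^{-l}\rho_0$, $l\ge1$, with $2BC_0(K+1)\rho^{k-1}\le\varepsilon$.
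2. Choose a $\rho/(2B^4)$-net $\Lambda$ of $\Delta$ in $\|\cdot\|_1$, with $\#\Lambda\le C\rho^{-d}$. For each $\nu\in\Lambda$, apply Steps 3 and 4 to $I=[0,1]$.
3. For $I=[s,t]$, run gradient descent on $f_\nu^s$ from $0$, with step $1/B$, until $\|\nabla f_\nu^s(y)\|\le\rho/B$.
4. If $\sum_{z\in Z}(W^s-W^t)(y+\rho z)\le K\rho^k$, accept $I$ for ν. Otherwise apply Steps 3 and 4 to both closed halves of $I$.
5. Return $\widehat P_\alpha=\{x_\lambda(s(\lambda,\alpha)):\lambda\in\Delta\}$. Here $s(\lambda,\alpha)$ is the left end of an interval that contains α and was accepted for a net point nearest to λ.

Step 3 takes $O(\log(2/\varepsilon))$ iterations. Step 4 uses only the two cuts at the ends of $I$.

## 5. Performance analysis of the method

### 5.1. Size of the solution sets

**Theorem 5.1.** *Let $k>2$ and $0<\varepsilon\le1$. Every problem in $\mathcal C_k(B)$ has the following properties.*

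(i) *For each λ, the interval $[0,1]$ splits into at most $C\varepsilon^{-p}$ intervals $I$ with $\operatorname{diam}x_\lambda(I)\le\varepsilon$. In particular, $\mathcal H^p(x_\lambda([0,1]))\le C$.*

(ii) *The interval $[0,1]$ splits into at most $C\varepsilon^{-(k+d)/(k-1)}$ intervals on each of which $d_H(P_s,P_t)\le\varepsilon$ for all $s,t$.*

(iii) *$\mathcal H^{d+p}\big(\bigcup_\alpha P_\alpha\big)\le C$.*

(iv) *For a reference point $u\in\mathbb R^{2n}$, let $y(\alpha)$ minimize $F^\alpha=\max_j(f_j^\alpha-u_j)$. Then $\mathcal H^2(y([0,1]))\le C$.*

*Proof.* (i) Take the largest ρ allowed in Proposition 4.2 with $4BC_0\rho^{k-1}\le\varepsilon$. Then $\rho^{k-1}\asymp\varepsilon$, and (4.3) gives the claim.

(ii) With the same ρ, take a net Λ as in Step 2 and the partition of Proposition 4.2 for each $\nu\in\Lambda$. Suppose that $J$ belongs to the partition for ν and that $\|\lambda-\nu\|_1\le\rho/(2B^4)$. Then (3.3) gives $x_\lambda(J)\subset\mathbb B(c_J,2\rho)$, so $\operatorname{diam}x_\lambda(J)\le\varepsilon$ by (4.3).

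The size of a common refinement of interval partitions is at most the sum of their sizes. Here that sum is at most $C\rho^{-k-d}$. Proposition 3.3 completes the argument.

(iii) Apply (i) to each point of an ε-net of Δ. By (3.3), the union is covered by $C\varepsilon^{-d-p}$ balls of radius $C\varepsilon$.

(iv) The function $F^\alpha$ is $(1/B)$-strongly convex, and $y(\alpha)\in P_\alpha$. Let $I$ be $(c,\rho)$-narrow, with $s,t\in I$ and $y(s)\in\mathbb B(c,\rho)$. By (4.1) and (4.2), $|F^t-F^s|\le2C_0\rho^k$ on $\mathbb B(c,3\rho)$.

Put $\delta=3(BC_0)^{1/2}\rho^{k/2}$, which is at most ρ for small ρ. On the sphere $\|x-y(s)\|=\delta$,
$$F^t(x)-F^t(y(s))\ge\delta^2/(2B)-4C_0\rho^k>0.$$
Convexity gives $\|y(t)-y(s)\|\le\delta$. Thus (4.4) holds with $b=k/2$, and $y([0,1])$ is covered by $C\rho^{-k}$ sets of diameter at most $C\rho^{k/2}$. □

Without convexity, the dimension bound in (iii) still holds generically.

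**Proposition 5.2.** *Let $k\ge2$ and assume only (3.2). For almost every $v\in\mathbb R^m$, the points that are locally Pareto optimal at some level for the objectives $\tilde H_i(x)-v\cdot x$ form a set of Hausdorff dimension at most $d+p$.*

*Proof.* Such a point $y$ satisfies $\nabla f_\lambda^\alpha(y)=v$ for some λ and α. Fix a ball $U$, on which the constants may now depend. Put $\varepsilon=\rho^{k-1}$ and take ε-nets of $U$ and Δ. For each net point $x\in U$, split $[0,1]$ into at most $C\rho^{-k}$ intervals $I$ that are $(x,\rho)$-narrow.

Estimate (4.2) does not use convexity. Hence, for each triple $(x,\nu,I)$, the gradients $\nabla f_\lambda^\alpha(y)$ with $\|y-x\|\le\varepsilon$, $\|\lambda-\nu\|_1\le\varepsilon$ and $\alpha\in I$ lie in one ball of radius $C\varepsilon$.

Let $N_\varepsilon(v)$ count the triples whose ball contains $v$. Then $\int N_\varepsilon(v)\,dv\le C\varepsilon^{-d-p}$. The solutions in $U$ are covered by $N_\varepsilon(v)$ balls of radius ε. Along a sequence $\varepsilon\to0$, Fatou's lemma gives $\liminf\varepsilon^{d+p}N_\varepsilon(v)<\infty$ for almost every $v$. Finally, exhaust $\mathbb R^m$ by countably many balls. □

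### 5.2. Complexity analysis

Finitely many cuts cannot locate a jump in α exactly. For $0<\theta\le1$, we therefore consider the class $\mathcal C_{k,\theta}(B)$ of problems in $\mathcal C_k(B)$ with
$$|W^s-W^t|\le B|s-t|^\theta\quad\text{on }\mathbb B(0,B^2+2).\tag{5.1}$$

A method *reads a cut* by choosing a level and receiving all $2n$ endpoint functions at that level. It must eventually return sets $\widehat P_\alpha$ with $d_H(\widehat P_\alpha,P_\alpha)\le\varepsilon$ for every $\alpha\in[0,1]$. Any computation with the cuts already read, including interpolation, is allowed.

Let $Q(\varepsilon)$ be the least worst-case number of cuts read by a deterministic method on $\mathcal C_{k,\theta}(B)$. Let $Q_{\rm fix}(\varepsilon)$ be the same quantity when the levels are chosen in advance.

**Theorem 5.3.** *Let $k>2$, $m\ge2n$ and $0<\theta\le1$, and let $B$ be sufficiently large in terms of $m,n,k,\theta$. Put $\theta_*=k/(k+2n-1)$. As $\varepsilon\to0$,*
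$$Q_{\rm fix}(\varepsilon)\asymp\varepsilon^{-\frac{k}{\theta(k-1)}},\qquad
Q(\varepsilon)\asymp\begin{cases}\varepsilon^{-\frac{k}{\theta(k-1)}},&\theta\ge\theta_*,\\[1mm] \varepsilon^{-\frac{k+2n-1}{k-1}}\log\dfrac1\varepsilon,&\theta<\theta_*.\end{cases}$$
*A uniform grid attains the order $\varepsilon^{-k/(\theta(k-1))}$, and Algorithm 1 attains the other. The upper bounds hold for all $m$ and $B$.*

*Proof.* **Uniform grid.** If $I$ has length at most $\rho^{k/\theta}$ and $\rho\le1$, then (5.1) gives $E_\rho(x,I)\le C\rho^k$ on $\mathbb B(0,B^2)$. By (4.3), every α-path moves by at most $C\rho^{k-1}$ on $I$. So $O(\varepsilon^{-p/\theta})$ equally spaced levels suffice.

**Algorithm 1.** Step 3 gives $\|y-x_\nu(s)\|\le\rho$. Thus $x_\lambda(s)\in\mathbb B(y,2\rho)$ for every λ assigned to ν. If $I$ is accepted, (4.3) gives $\operatorname{diam}x_\lambda(I)\le\varepsilon$, so the output is correct. By (5.1), every interval of some depth $h=O(\log(2/\varepsilon))$ is accepted.

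Fix ν and its partition from Proposition 4.2. Suppose that a tested interval $I$ lies in one member $J$. Then $y+\rho Z\subset\mathbb B(c_J,3\rho)$, where $W_I\le W_J\le2C_0\rho^k$. Hence $I$ is accepted.

A rejected interval must therefore contain a division point of the partition. There are at most $C\rho^{-k}$ such dyadic intervals at each depth, and each rejection adds one level. Summing over depths and over ν gives $O(\rho^{-k-d}h)$ cuts.

**Construction for the lower bounds.** Since $m\ge2n$, we can choose $2n$ affinely independent points $a_1,b_1,\dots,a_n,b_n$ in the unit ball of the hyperplane $\{x_m=0\}$. Let $S$ be their convex hull. For $y\in S$, let $\pi(y)$ be the sum of its barycentric coordinates at the points $a_i$. Set
$$L_i^\alpha(x)=\tfrac12\|x-a_i\|^2+G^\alpha(x),\qquad R_i^\alpha(x)=\|x-b_i\|^2+5.$$
The function $G^\alpha$ will be continuous and nondecreasing in α, with $0\le G^\alpha\le1$ and $\|D^2G^\alpha\|\le1/2$. These formulas then define fuzzy objectives, and Proposition 3.3 gives
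$$P_\alpha=\{x:\ x+\pi(y)\nabla G^\alpha(x)=y\ \text{ for some }y\in S\}.\tag{5.2}$$

Fix a smooth $\psi:\mathbb R^m\to[0,1]$, supported in the open unit ball, with $\psi(z)=\frac12-z_m$ for $\|z\|\le\frac12$. For a small constant $\eta\le1/2$ and small ε, define $\rho\le1$ by $\eta\rho^{k-1}=6\varepsilon$. Put
$$e=\min\{d,\ k/\theta-k\},\qquad T=\lfloor\rho^{-k}\rfloor,\qquad M=\lceil c_1\rho^{-e}\rceil.$$
For a small constant $c_1$, the $d$-dimensional set $\{y\in S:\pi(y)\ge1/2\}$ contains points $y_1,\dots,y_M$ at mutual distances at least $2\rho$. The bumps $g_j(x)=\eta\rho^k\psi((x-y_j)/\rho)$ have disjoint supports.

Starting from $G=0$, perform $T$ rounds. In each round, add $g_1,\dots,g_M$ one at a time, and then add $\eta\rho^k-\sum_jg_j$. This gives $N=T(M+1)$ nonnegative increments. Every intermediate function is a constant plus a sum of distinct bumps. For small η, these functions and their convex combinations satisfy the required bounds and have $[G]_k\le C$.

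Divide $[0,1]$ into $N$ equal slots. In the $q$th slot, add the $q$th increment linearly over a window of length $\tau=c_2\rho^{k/\theta}$, placed anywhere in the slot. Since $k+e\le k/\theta$, we can fix $c_2$ so that $N\tau\le1/4$.

We check (5.1). At a given $x$, each round raises $G$ by $\eta\rho^k$, and at most two of its increments are nonzero. If $|s-t|\le1/T$, then
$$|G^s-G^t|\le4\eta\rho^k\min\{1,|s-t|/\tau\}\le C|s-t|^\theta.$$
If $|s-t|>1/T$, then $|G^s-G^t|\le3T|s-t|\,\eta\rho^k\le3|s-t|$. Every placement of the windows thus gives a problem in $\mathcal C_{k,\theta}(B)$, with $B$ independent of ε.

Consider a slot in which a bump $g_j$ is added. After its window, (5.2) shows that the Pareto set contains
$$x^*=y_j+\pi(y_j)\,\eta\rho^{k-1}(0,\dots,0,1)\in\mathbb B(y_j,\rho/2).$$
Before the window, $G$ is constant on $\mathbb B(y_j,\rho)$, so all Pareto points in that ball lie in $\{x_m=0\}$. The two Pareto sets are therefore at Hausdorff distance at least
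$$\eta\rho^{k-1}/2=3\varepsilon.\tag{5.3}$$

**Adaptive methods.** For each slot, an adversary keeps an interval in which the window may still lie, initially the whole slot. When a level inside that interval is read, the adversary keeps the longer side and answers accordingly. Once the length falls below $2\tau$, it fixes the window there. This is possible because the length is still at least τ.

Suppose that the method stops while the window of some bump is not fixed. That window can then be placed entirely before or entirely after the midpoint of the remaining interval. The two problems agree with all answers, but by (5.3) no output at the midpoint is correct for both. Hence
$$Q(\varepsilon)\ge TM\log_2\frac1{2N\tau}.$$
If $\theta\ge\theta_*$, then $TM\asymp\rho^{-k/\theta}$ and the logarithm is at least $1$. If $\theta<\theta_*$, then $TM\asymp\rho^{-k-d}$ and $N\tau\asymp\rho^{k/\theta-k-d}$, so the logarithm has order $\log(1/\varepsilon)$.

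**Fixed levels.** By the same argument, no bump slot can contain an unread gap of length $2\tau$. Each such slot needs at least $1/(2N\tau)-1\ge1/(4N\tau)$ interior levels. Thus $Q_{\rm fix}(\varepsilon)\ge TM/(4N\tau)\ge1/(8\tau)$. □

**Remark 5.4.** Take $\theta=\theta_*$ in this construction. By (5.3), any partition as in Theorem 5.1(ii) has at least $TM\asymp\varepsilon^{-(k+d)/(k-1)}$ members. That bound is therefore sharp for $m\ge2n$ and large $B$.

## 6. Extremal examples

The first construction uses cutoffs at successive scales, in the manner of Whitney's extension theorem [17].

**Theorem 6.1.** *Let $k\ge2$, and let $\gamma:[0,1]\to\mathbb R^m$ be Hölder continuous with exponent $(k-1)/k$. For some $B$, there is a problem in $\mathcal C_{k,1}(B)$ with one objective such that $P_\alpha=\{\gamma(\alpha)\}$ for all α.*

*Proof.* Replacing each endpoint $f$ by $a^2f((x-x_0)/a)$ turns a path γ into $x_0+a\gamma$. We may therefore assume that $\gamma(0)=0$ and that the Hölder constant $\eta\le1/8$ is as small as we wish.

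Put $\rho_l=4^{-l}$ and $\gamma_0=0$. For $l\ge1$, let $\gamma_l$ interpolate γ linearly on $\lceil\rho_l^{-k}\rceil$ equal intervals. Then
$$\|\gamma_l-\gamma\|\le\eta\rho_l^{k-1}\le\rho_l/8,\qquad\|\gamma_l'\|\le2\eta/\rho_l.$$
Take a smooth $\chi:\mathbb R^m\to[0,1]$, equal to $1$ on $\mathbb B(0,1)$ and to $0$ outside $\mathbb B(0,2)$. Define
$$q_l=\tfrac12\|x-\gamma_l(\alpha)\|^2,\qquad\chi_l=\chi\Big(\frac{x-\gamma_l(\alpha)}{\rho_l}\Big),\qquad u_l=\chi_l\,(q_l-q_{l-1}),$$
and set $g=q_0+\sum_{l\ge1}u_l$.

The difference $q_l-q_{l-1}$ is affine in $x$. Its slope is at most $C\eta\rho_l^{k-1}$, and its size on the support of $\chi_l$ is at most $C\eta\rho_l^k$. Hence $\|D_x^ju_l\|\le C\eta\rho_l^{k-j}$ for $j\le r+1$. The series converges in $C^r$, and $[u_l]_k\le C\eta$.

Call $l$ active at $(x,\alpha)$ if $\rho_l/2\le\|x-\gamma(\alpha)\|\le3\rho_l$. At most two indices are active. For every other index, $\chi_l$ is locally constant, so $D^j_xu_l=0$ for $j\ge2$.

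All partial sums therefore have Hessians within $C\eta$ of the identity. For small η, the function $g(\cdot,\alpha)$ is $\frac12$-strongly convex and $[g]_2\le2$. If $k>2$, then $r\ge2$, and at most four terms contribute to $D^rg(x)-D^rg(y)$. Thus $[g]_k\le C\eta$.

Each $\chi_l$ equals $1$ near $x=\gamma(\alpha)$. The series telescopes there, giving
$$\nabla_xg(\gamma(\alpha),\alpha)=\lim_l\big(\gamma(\alpha)-\gamma_l(\alpha)\big)=0.$$

It remains to control the dependence on α. For the $N$th partial sum $g_N$, replace $\chi_{N+1}$ by $0$. Except at finitely many levels,
$$\partial_\alpha g_N=\sum_{l=1}^N(\chi_l-\chi_{l+1})\,\partial_\alpha q_l+\sum_{l=1}^N(q_l-q_{l-1})\,\partial_\alpha\chi_l.$$
Since $\chi_l=1$ on the support of $\chi_{l+1}$, the coefficients in the first sum are nonnegative and add up to at most $1$. Where $\chi_l\ne0$, we have $|\partial_\alpha q_l|\le4\eta$. The second sum has at most two nonzero terms, each bounded by $C\eta^2\rho_l^{k-2}$. So $g$ is $1$-Lipschitz in α for small η.

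The endpoints
$$L^\alpha=g(\cdot,\alpha)-(1-\alpha),\qquad R^\alpha=g(\cdot,\alpha)+(1-\alpha)$$
are therefore nested, and both are minimized at $\gamma(\alpha)$. □

In this example $\nabla L^\alpha=\nabla R^\alpha$. At each level, the algorithm of [13] reduces to ordinary gradient descent, and $\gamma(\alpha)$ is its only critical point.

**Corollary 6.2.** *Let $k>2$ and let $B$ be large. For $m\ge2$, some problem in $\mathcal C_k(B)$ has $\mathcal H^p(x_\lambda([0,1]))>0$ for all λ. For $m\ge2n+1$, some problem in $\mathcal C_k(B)$ has $\mathcal H^{d+p}(\bigcup_\alpha P_\alpha)>0$.*

*Proof.* Take the plane curve γ of Lemma 2.4(a) with $h=1/p$. For the first claim, apply Theorem 6.1 and use $n$ copies of the resulting objective.

For the second, write $x=(x',x'')\in\mathbb R^{m-2}\times\mathbb R^2$, and let $L^\alpha,R^\alpha$ be the endpoints on $\mathbb R^2$ given by Theorem 6.1. Choose a $d$-simplex $S$ with vertices $a_i,b_i$ in the unit ball of $\mathbb R^{m-2}$, and put
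$$L_i^\alpha=\tfrac12\|x'-a_i\|^2+L^\alpha(x''),\qquad R_i^\alpha=\|x'-b_i\|^2+4+R^\alpha(x'').$$
Then $P_\alpha=S\times\{\gamma(\alpha)\}$.

The images of Lebesgue measure on $[0,1]$ and on $S\times[0,1]$ give a set of diameter δ mass at most $C\delta^p$ and $C\delta^{d+p}$, respectively. Both Hausdorff measures are therefore positive. □

At $k=2$, the sum in the proof of Proposition 4.2 diverges. The next theorem shows that the conclusion fails too.

**Theorem 6.3.** *Let $\ell\ge2$ be an integer and $m=2(2^\ell-1)$. For some $B$, there is a problem in $\mathcal C_2(B)$, with one objective and cuts continuous in α, whose midpoint path $x_{(1/2,1/2)}$ traces a set of Hausdorff dimension at least $\ell/\log_2(20\ell)$.*

Inequality (6.1) below is the cone condition for vertical curves in a Heisenberg group. Antonelli and Young [1] showed that such curves need not have dimension two. The tree vectors below are the familiar dyadic factorization of a triangular matrix; compare [10].

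*Proof.* Take a complete binary tree with leaves $1,\dots,N$ from left to right, where $N=2^\ell$. Identify $\mathbb R^m$ with $\mathbb C^{N-1}$, with one coordinate for each internal node. Let Ω be multiplication by $\sqrt{-1}$, and put $\omega(x,y)=\Omega x\cdot y$. This form is antisymmetric.

Define $w_i$ as follows. Its coordinate at a node is $\sqrt{-1}$ if leaf $i$ is in the left subtree, $1$ if it is in the right subtree, and $0$ otherwise. For $i<j$, only the node separating $i$ from $j$ contributes to $\omega(w_i,w_j)$. Thus
$$\|w_i\|^2=\ell,\qquad\omega(w_i,w_j)=-1,\qquad\|w_i-w_j\|\ge\sqrt2.$$

Put $\kappa=1/(20\ell)$, and order the sequences $s=(s_0,s_1,\dots)$ of leaves lexicographically. Define
$$\xi_s=\sum_q\kappa^qw_{s_q},\qquad h_s=\sum_{q<q'}\kappa^{q+q'}\omega(w_{s_q},w_{s_{q'}}),\qquad V(s,t)=h_t-h_s-\omega(\xi_s,\xi_t).$$
Summing geometric series gives
$$\|\xi_s\|\le2\sqrt\ell,\qquad|h_s|\le2\kappa\ell,\qquad|\omega(\xi_s,\xi_t)-\omega(w_{s_0},w_{t_0})|\le3\kappa\ell.$$
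If $s_0<t_0$, it follows that $V(s,t)\ge1-7\kappa\ell\ge1/2$ and $1\le\|\xi_t-\xi_s\|\le4\sqrt\ell$.

Let $s'$ denote the shifted sequence. Then $\xi_s=w_{s_0}+\kappa\xi_{s'}$ and $h_s=\kappa\,\omega(w_{s_0},\xi_{s'})+\kappa^2h_{s'}$. If $s_0=t_0$, substitution gives $V(s,t)=\kappa^2V(s',t')$ and $\xi_t-\xi_s=\kappa(\xi_{t'}-\xi_{s'})$. Consequently,
$$V(s,t)\ge\frac{\|\xi_t-\xi_s\|^2}{32\ell}\qquad(s\le t).\tag{6.1}$$
By Lemma 2.4(b), the set of all $\xi_s$ has dimension $\ell/\log_2(20\ell)$.

We now build the endpoints. Put $\mu=1/(64\ell)$ and
$$v_s^\pm=\pm\Omega\xi_s-\mu\xi_s,\qquad A_s^\pm(y)=\pm h_s+\frac\mu2\big(\|\xi_s\|^2+\|v_s^\pm\|^2\big)+v_s^\pm\cdot y.$$
At $y_t^\pm=\xi_t-\mu v_t^\pm$, expansion gives
$$A_t^\pm(y_t^\pm)-A_s^\pm(y_t^\pm)=\pm V(s,t)-\frac\mu2(2+\mu^2)\|\xi_t-\xi_s\|^2.$$
By (6.1) and the antisymmetry of $V$, this is nonnegative for the plus sign when $s\le t$, and for the minus sign when $s\ge t$. Hence the convex functions
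$$G_t^+=\sup_{s\le t}A_s^+,\qquad G_t^-=\sup_{s\ge t}A_s^-$$
satisfy $v_t^\pm\in\partial G_t^\pm(y_t^\pm)$.

Set $F_t^\pm=\overline{G_t^\pm}+\frac\mu2\|x\|^2$. By Lemma 2.4(c), these functions are μ-strongly convex, have uniformly Lipschitz gradients, and satisfy
$$\nabla F_t^\pm(\xi_t)=\pm\Omega\xi_t.$$
Moreover, $F_t^+$ increases with $t$ and $F_t^-$ decreases. Their difference is at most $C(1+\|x\|)$. For a large constant $C_1$, the endpoints
$$L_t=F_t^+,\qquad R_t=F_t^-+\operatorname{dist}\big(x,\mathbb B(0,2\sqrt\ell)\big)^2+C_1$$
therefore satisfy $L_t\le R_t$. Their sum is minimized at $\xi_t$.

If $s$ and $t$ share their first $q$ entries, so do all sequences between them. Thus $|G_s^\pm-G_t^\pm|\le C\kappa^q(1+\|x\|)$. The same estimate holds for the envelopes, since the slopes are uniformly bounded. So the endpoints depend continuously on $t$.

Assign to $t$ the level $\sum_q2(t_q-1)(2N-1)^{-q-1}$. This is an increasing homeomorphism onto a Cantor set containing $0$ and $1$. Interpolating the endpoints linearly across its gaps gives the required problem. □

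## 7. Discussion

### 7.1. Comparison with earlier estimates

That a small smooth function has a small gradient is classical, and Glaeser's inequality [7] is the model for nonnegative functions. Combined with standard stability estimates [3], this principle gives the bound for uniform grids. That bound deteriorates without limit as $\theta\to0$. Proposition 4.2 shows that nestedness caps the exponent at $(k+2n-1)/(k-1)$, provided the levels are chosen adaptively.

For two objectives with Lipschitz Hessians, for instance, $O(\varepsilon^{-3})$ well-chosen levels always suffice. When $m\ge4$, adaptivity improves the worst-case order exactly for $\theta<1/2$.

### 7.2. What the level can explore

For $k>2$ and fixed weights, an α-path has dimension below $2$. It covers zero area of any Pareto surface, so varying α cannot replace varying the weights. With a fixed reference point, the path has dimension at most $2$.

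If $m\ge2n+1$, all weights and all levels together produce a set of Lebesgue measure zero. By contrast, the points that are Pareto optimal when all levels are compared simultaneously can have nonempty interior.

For an example, take the endpoints $\frac12\|x\|^2-\gamma(\alpha)\cdot\phi(x)\mp(1-\alpha)$. Here φ is smooth, compactly supported and equal to $x$ on the unit ball, and the curve γ is small in $C^1$ and lies in no hyperplane. Every convex combination of points of γ uniquely minimizes the corresponding combination of lower endpoints. It is therefore Pareto optimal in the simultaneous sense. Solving one cut at a time misses almost all of these points.

### 7.3. Limitations

The constants depend on $m$, and Theorem 5.3 counts cuts rather than arithmetic operations. We have not determined its exact order for $m<2n$.

Smoothness is imposed cut by cut. We do not require the derivative intervals to form fuzzy numbers, as gH-differentiability of the fuzzy function would (see [5, 13]), and the lower bounds concern the class as we defined it. The upper bounds concern Pareto optimal points, which may form a smaller set than the critical points of [13].

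Special models can be easier. If all endpoints are polynomials of degree at most $r$, the remainder in Lemma 2.3 vanishes. Applying it with $x=0$ and $\rho=B^2$ shows that $O(1/\varepsilon)$ well-chosen levels suffice.

## 8. Conclusion

For strongly convex endpoints with smoothness of order $k>2$, nestedness of the cuts alone controls how the solutions depend on α. It gives the sharp dimension bound $k/(k-1)$ for α-paths. For $m\ge2n$ and Hölder dependence on α, it also leads to the exact deterministic order of the number of cuts needed to approximate all the Pareto sets.

Natural next questions are the exact order for $m<2n$, the largest possible path dimension in $\mathbb R^m$ when $k=2$, and the effect of fuzzy constraints.
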